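\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\pol}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Learning Helps: Noisy Gradient Descent Learns Every Stable Linear System with a Narrow RNN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The poles of a linear recurrent neural network (RNN) can be trained by backpropagation through time (BPTT) or frozen, as in an echo state network. Frozen poles require a number of neurons proportional to the memory $\tau$ of the target. Earlier polynomial-time guarantees for BPTT either restrict the target or also use a width that grows with $\tau$. We prove that, under white input, minibatch BPTT with injected Gaussian noise learns every stable single-input single-output system with $K$ poles to error $\epsilon$ in polynomial time with $O(K^2\log(1/\epsilon))$ neurons. The width is independent of the memory, and no separation, phase or conditioning assumption is made. We also determine what happens without noise. For almost every target and initialization, gradient descent on only $K$ poles, with a least-squares readout, converges to the true poles despite non-convexity. However, for every initialization scheme of width $n$ there is a target on which it stalls for $(\tau/(CnK))^{2K-1}/\mathrm{poly}(n)$ steps, and momentum and Adam share this plateau. Noise therefore reduces the worst-case cost of pole learning from exponential to polynomial.
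\end{abstract}

\section{Introduction}
Recurrent layers with linear dynamics are used in channel equalization, system identification and long-sequence modeling. Such a layer is a bank of recursive filters, and its poles determine what it can remember. A designer can train the poles by backpropagation through time (BPTT), or freeze them and fit only the readout, as in an echo state network (ESN)~\cite{jaeger,jere}.

Morgan, Khan, Liu and Zheng~\cite{morgan} argue for freezing. They show that the pole-learning loss is non-convex and can be arbitrarily ill-conditioned, and they observe long plateaus in training. Freezing has a cost, however. To cover even one unknown resonance with memory $\tau$, a fixed reservoir needs on the order of $\tau$ neurons (Lemma~\ref{lem:fixed}; compare~\cite{slip}).

Several lines of work bear on whether training can do better. For white input and sufficient model order, the loss has no spurious critical points in transfer-function coordinates~\cite{ss,bo}, and a parallel realization adds saddle points~\cite{nj}. These results give no running time. Hardt, Ma and Recht~\cite{hmr} prove a polynomial bound for projected stochastic gradient descent on ``acquiescent'' systems, whose denominator has restricted phase. They reach further systems by adding states, in a number that in general grows with the memory. The guarantee of~\cite{wang} for wide linear RNNs also needs a width polynomial in the memory, and plateaus caused by long memory are analyzed in~\cite{li}. Spectral and moment methods learn linear systems efficiently~\cite{hazan,lee,bakshi}, but they do not train poles. General bounds for noisy gradient descent are exponential in the dimension or the inverse temperature~\cite{rrt,chizat}.

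It has thus remained open, to our knowledge, whether gradient training can learn an arbitrary stable system in polynomial time at a width where frozen poles fail. We show that it can. For every target with $K$ poles, noisy BPTT reaches error $\epsilon$ in polynomial time with $O(K^2\log(1/\epsilon))$ neurons, whatever the memory (Theorem~\ref{thm:main}). The proof shows that in \emph{every} configuration some neuron is nearly redundant, so that noise can carry it to a useful location. We then show that the noise is needed. Noiseless gradient descent (GD) almost surely finds the true poles of a generic target, even at width $K$ (Theorem~\ref{thm:converge}), but it can take exponentially long unless the width is at least of order $\tau/K$ (Theorem~\ref{thm:plateau}).

Section~\ref{sec:model} describes the network and its loss. Section~\ref{sec:noisy} proves the guarantee for noisy BPTT, and Section~\ref{sec:limits} treats noiseless training. Section~\ref{sec:conclusion} discusses the scope of the results.

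\section{RNN Pole Learning in Orthonormal Form}
\label{sec:model}
Let $z$ denote the unit delay and $\D$ the open unit disc. We identify a causal impulse response with the function $F(z)=\sum_{t\ge0}F_tz^t$ in the Hardy space $\mathcal H^2$, where $\ip{F}{G}=\sum_tF_t\bar G_t$. Under unit white input, $\|F-G\|^2$ is the mean squared output error. Gradients with respect to complex variables are real gradients written as complex numbers.

For $K\ge1$ and $\tau\ge1$, let $\Sys(K,\tau)$ be the set of targets
\begin{equation*}
H(z)=\frac{p(z)}{\prod_{j=1}^K(1-\alpha_jz)},\qquad \deg p<K,\quad \alpha_j\in\D,
\end{equation*}
that are normalized by $\|H\|=1$ and satisfy
\begin{equation}\label{eq:memory}
\sum_{t\ge m}|H_t|^2\le4e^{-m/\tau}\quad\text{for all }m\ge0.
\end{equation}
Poles may repeat or vanish. After scaling, every nonzero stable system with $K$ states lies in $\Sys(K,\tau)$ for some $\tau$.

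The network has $n$ neurons with poles $\beta_k\in\bar\D$ and real input weights $\gamma_k$, where $\gamma_k^2=1-|\beta_k|^2$. With $u_1[t]=x[t]$, it computes
\begin{equation}\label{eq:rnn}
\begin{bmatrix}h_k[t]\\u_{k+1}[t]\end{bmatrix}
=\begin{bmatrix}\beta_k&\gamma_k\\\gamma_k&-\bar\beta_k\end{bmatrix}
\begin{bmatrix}h_k[t-1]\\u_k[t]\end{bmatrix}
\end{equation}
and outputs $\hat y[t]=\sum_kc_kh_k[t]$. The matrix in~\eqref{eq:rnn} is unitary. Put
\begin{equation*}
e_\beta(z)=\frac{\gamma}{1-\beta z},\qquad b_\beta(z)=\frac{z-\bar\beta}{1-\beta z}.
\end{equation*}
State $k$ has transfer function $\phi_k=e_{\beta_k}\prod_{l<k}b_{\beta_l}$. These are the classical Takenaka--Malmquist functions~\cite{hvw}. They are orthonormal, except that $\phi_k=0$ when $|\beta_k|=1$. For distinct poles in $\D$ they span the same space as the filters $1/(1-\beta_kz)$, so the network represents the same systems as the diagonal RNN of~\cite{morgan}.

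Let $X_\beta$ be the adjoint of multiplication by $b_\beta$ on $\mathcal H^2$. These operators are commuting contractions. Since $e_\beta$ spans the orthogonal complement of $b_\beta\mathcal H^2$,
\begin{equation}\label{eq:one}
\|F\|^2-\|X_\beta F\|^2=|\ip{F}{e_\beta}|^2=(1-|\beta|^2)|F(\bar\beta)|^2.
\end{equation}
The least-squares readout for a target $F$ is $c_k^*=\ip{F}{\phi_k}$. Telescoping~\eqref{eq:one} shows that its error is
\begin{equation}\label{eq:loss}
L_F(\beta)=\|F\|^2-\|c^*\|^2=\|X_{\beta_1}\cdots X_{\beta_n}F\|^2.
\end{equation}
Write $L_F^{-k}$ for this error after neuron $k$ is deleted, and put $B_{-k}=\prod_{l\ne k}b_{\beta_l}$. Neither depends on $\beta_k$, and by commutativity
\begin{equation}\label{eq:loo}
L_F^{-k}-L_F=|\ip{F}{B_{-k}e_{\beta_k}}|^2\ge0.
\end{equation}
Identities~\eqref{eq:one}--\eqref{eq:loo} are standard in rational approximation; see, e.g.,~\cite{hvw,qian}.

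For $H\in\Sys(K,\tau)$, let $\Theta_0=\prod_jb_{\alpha_j}$ and $\Ks=\mathcal H^2\ominus\Theta_0\mathcal H^2$. This space consists of the functions $\tilde p/\prod_j(1-\alpha_jz)$ with $\deg\tilde p<K$. It has dimension $K$ and contains $H$. It is invariant under every $X_\beta$, because $\Theta_0\mathcal H^2$ is invariant under multiplication by $b_\beta$.

The following familiar dimension count is our baseline.

\begin{lemma}\label{lem:fixed}
For any random choice of $n$ fixed poles there is an $H\in\Sys(1,\tau)$ with $\E L_H\ge1-n/\tau$.
\end{lemma}
\begin{proof}
Take $H=e_\alpha$ with $|\alpha|^2=e^{-1/\tau}$ and uniformly random phase. The average of $|\ip{H}{\phi_k}|^2$ over the phase is $(1-|\alpha|^2)\sum_t|\phi_{k,t}|^2|\alpha|^{2t}\le1/\tau$. Sum over $k$, average over the poles, and fix a suitable phase.
\end{proof}

\section{Pole Learning via Noisy BPTT}
\label{sec:noisy}
We first specify the training rule. Neuron $k$ has two unconstrained angles $w_k=(s_k,\theta_k)$, with
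\begin{equation*}
\beta_k=e^{i\theta_k}\sin s_k,\qquad\gamma_k=\cos s_k.
\end{equation*}
A training example consists of independent inputs $x[0],\dots,x[m-1]\sim\mathcal{CN}(0,1)$ and the label
\begin{equation*}
y=\sum_{t<m}H_t\,x[m-1-t]+\text{noise},
\end{equation*}
where the noise is independent and $\mathcal{CN}(0,\sigma^2)$. The network is run from an independent state $h[-1]\sim\mathcal{CN}(0,I)$ and incurs the loss $|y-\hat y[m-1]|^2$.

Training starts from $c^0=0$ and uniformly random angles $w^0$. At step $j$, BPTT at $(c^j,w^j)$ on $M$ fresh examples gives the averaged gradients $g_c$ and $g_w$. All weights are then updated together:
\begin{equation}\label{eq:sgd}
\begin{aligned}
c^{j+1}&=\Pi\big(c^j-\tfrac12g_c\big),\\
w^{j+1}&=w^j-\frac{\eta\lambda\,g_w}{1+\epsilon-\|c^j\|^2}+\sqrt{2\eta}\,v^j.
\end{aligned}
\end{equation}
Here $\Pi$ projects onto the unit ball and $v^j\sim\mathcal N(0,I_{2n})$ is fresh noise. The denominator estimates the unexplained signal power plus $\epsilon$, so the angles descend the error measured on a logarithmic scale. The output is the iterate at a uniformly random $j\in\{0,\dots,J-1\}$.

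The analysis rests on two inequalities, neither of which involves the memory. The first says that only a few neurons can be important at the same time.

\begin{lemma}\label{lem:redundant}
For every $H\in\Sys(K,\tau)$, $\beta\in\bar\D^n$ and $\epsilon>0$,
\begin{equation*}
\prod_{k=1}^n\frac{L_H^{-k}+\epsilon}{L_H+\epsilon}\le\Big(1+\frac1\epsilon\Big)^K.
\end{equation*}
\end{lemma}
\begin{proof}
Let $X_k$ be the restriction of $X_{\beta_k}$ to $\Ks$, and take adjoints in $\Ks$. By~\eqref{eq:one}, $I-X_k^*X_k=q_kq_k^*$, where $q_k$ is the projection of $e_{\beta_k}$ onto $\Ks$. Put
\begin{equation*}
Z_k=X_1\cdots X_k,\quad Y_k=X_{k+1}\cdots X_n,\quad A_k=Z_k^*Z_k+\epsilon I,
\end{equation*}
with $Z_0=Y_n=I$. Since $Z_k=X_kZ_{k-1}$, we have $A_{k-1}=A_k+p_kp_k^*$ for $p_k=Z_{k-1}^*q_k$. Hence
\begin{equation*}
\det A_{k-1}/\det A_k=1+p_k^*A_k^{-1}p_k.
\end{equation*}
By~\eqref{eq:loo} and the Cauchy--Schwarz inequality,
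\begin{align*}
L_H^{-k}-L_H&=|\ip{Y_kH}{p_k}|^2\\
&\le p_k^*A_k^{-1}p_k\,\big(\|Z_kY_kH\|^2+\epsilon\|Y_kH\|^2\big)\\
&\le p_k^*A_k^{-1}p_k\,(L_H+\epsilon).
\end{align*}
So the $k$th factor in the statement is at most $\det A_{k-1}/\det A_k$. These ratios telescope, with $\det A_0=(1+\epsilon)^K$ and $\det A_n\ge\epsilon^K$.
\end{proof}

The second inequality says that one well-placed neuron removes a fraction of order $1/K$ of any residual. Up to the constant, it follows from Pekarskii's Bernstein inequality for rational functions~\cite{pekarskii}. We give a short proof by area integrals, in the spirit of~\cite{dynkin}.

\begin{lemma}\label{lem:useful}
For every $R\in\Ks$ there is a $\beta\in\D$ with $|\ip{R}{e_\beta}|^2\ge\|R\|^2/(512K)$.
\end{lemma}
\begin{proof}
Assume $\|R\|=1$. Let $dA$ be normalized area measure on $\D$, let $d\mu=\log(1/|z|^2)\,dA$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Checking on monomials gives the Littlewood--Paley identity
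\begin{equation}\label{eq:lp}
\ip{F}{G}=\int F'\,\overline{G'}\,d\mu\qquad\text{if }F(0)=0.
\end{equation}
Put $f=zR$ and $\Theta=z\Theta_0$. Since $R\perp\Theta_0\mathcal H^2$, the function $g=\Theta\bar f$ on the unit circle extends analytically to $\D$, with $g(0)=0$ and $\|g\|=1$. Let $a=\|f\Theta'\|_\mu$. We claim that $a\ge1/16$. Suppose not.

By~\eqref{eq:lp}, $\|f'\|_\mu=\|(\Theta f)'\|_\mu=1$. Thus $\|\Theta f'\|_\mu\ge1-a$, and
\begin{equation}\label{eq:lp1}
\int|f'|^2(1-|\Theta|^2)\,d\mu\le2a.
\end{equation}
Likewise $\|g\,(\Theta^j)'\|_\mu\le\|(g\Theta^j)'\|_\mu+\|g'\|_\mu=2$ for $j\ge1$, so
\begin{equation}\label{eq:lp2}
\int\frac{|g\Theta'|^2}{1-|\Theta|^2}\,d\mu=\sum_{j\ge1}\frac{\|g\,(\Theta^j)'\|_\mu^2}{j^2}\le\frac{2\pi^2}{3}.
\end{equation}
On the circle, $fg\bar\Theta=|f|^2$. Using~\eqref{eq:lp}--\eqref{eq:lp2} and Cauchy--Schwarz,
\begin{equation*}
1=\ip{fg}{\Theta}=\int(fg'+f'g)\overline{\Theta'}\,d\mu\le a+\sqrt{\frac{4\pi^2a}{3}}.
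\end{equation*}
The right side is less than $1$ when $a<1/16$. This contradiction proves the claim.

Finally, $|z|^2\log(1/|z|^2)\le1-|z|^2$. Also $\int|\Theta'|^2dA=K+1$, since $\Theta$ covers $\D$ exactly $K+1$ times. Therefore
\begin{equation*}
\tfrac1{256}\le a^2\le(K+1)\max_{z\in\D}\,(1-|z|^2)|R(z)|^2,
\end{equation*}
and~\eqref{eq:one} completes the proof.
\end{proof}

For the rest of this section, fix $\epsilon,\delta\in(0,\tfrac12)$ and $H\in\Sys(K,\tau)$, and let
\begin{equation}\label{eq:sizes}
n\ge2^{18}K^2\log\Big(1+\frac1\epsilon\Big),\quad m=\Big\lceil\tau\log\frac{2^{18}K}{\epsilon}\Big\rceil.
\end{equation}
Let $F=\sum_{t<m}H_tz^t$. By~\eqref{eq:memory},
\begin{equation*}
1-\|F\|^2=\|H-F\|^2\le\nu:=2^{-16}\epsilon/K.
\end{equation*}

We record the form of the expected training loss. By~\eqref{eq:rnn}, the final state is $h[m-1]=U(w)\,(h[-1],x)$, where $U(w)$ consists of $n$ rows of a product of $mn$ unitary matrices. The final state therefore has identity covariance. Its correlation with the label is $c^*_k(w)=\ip{F}{\phi_k}$. Hence the expected loss is
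\begin{equation}\label{eq:expected}
\mathcal L(c,w)=\sigma^2+L_F(w)+\|c-c^*(w)\|^2.
\end{equation}
Each angle enters $m$ of the unitary factors, and the first and second partial derivatives of a factor have norm at most $1$. So the first and second partial derivatives of $U$, and of $c^*$, have norm at most $m$ and $m^2$ respectively. In particular, each partial derivative of $L_F$ is at most $2m$ in absolute value.

Define the constants
\begin{equation*}
\omega=\Big(\frac{\epsilon}{2^{13}\pi Km}\Big)^2,\quad D=\log\frac{8n}{\omega\delta},\quad\lambda=2^{14}KD.
\end{equation*}
With $\epsilon'=\epsilon+1-\|F\|^2\in[\epsilon,2\epsilon]$, define the potential
\begin{equation*}
V(w)=\lambda\log(L_F+\epsilon')=\lambda\log\big(1+\epsilon-\|c^*\|^2\big).
\end{equation*}
Let $V^{-k}=\lambda\log(L_F^{-k}+\epsilon')$. It does not depend on $w_k$, and $V\le V^{-k}$ by~\eqref{eq:loo}. Thus $V^{-k}-V$ bounds the barrier that neuron $k$ must cross to reach any other location. All integrals over angles below use the uniform probability measure on a torus.

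\begin{lemma}\label{lem:landscape}
(a) For every $w$ there is a $k$ with $V^{-k}-V\le D$.

(b) Fix $k$ and the angles of the other neurons, and suppose that $L_F^{-k}>\epsilon$. Then $V^{-k}-V\ge2D$ on a set of $w_k$ of measure at least $\omega$.
\end{lemma}
\begin{proof}
(a) Let $a=K\log(1+1/\epsilon)/n\le2^{-18}/K$. By Lemma~\ref{lem:redundant}, some $k$ satisfies
\begin{equation*}
L_H^{-k}-L_H\le(e^a-1)(L_H+\epsilon)\le4a(L_F+\epsilon),
\end{equation*}
where we used $L_H\le2L_F+2\nu\le2L_F+\epsilon$. Since $\|B_{-k}e_{\beta_k}\|\le1$, identity~\eqref{eq:loo} gives $L_F^{-k}-L_F\le8a(L_F+\epsilon)+2\nu$. Hence
\begin{equation*}
V^{-k}-V\le\lambda\,\frac{L_F^{-k}-L_F}{L_F+\epsilon'}\le\lambda\Big(8a+\frac{2\nu}{\epsilon}\Big)\le D.
\end{equation*}

(b) Let $R_F$ and $R_H$ be the images of $F$ and $H$ under $\prod_{l\ne k}X_{\beta_l}$. Then $R_H\in\Ks$, $\|R_F\|^2=L_F^{-k}>\epsilon$, and
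\begin{equation*}
\|R_F-R_H\|\le\sqrt\nu\le2^{-8}\|R_F\|/\sqrt K.
\end{equation*}
Lemma~\ref{lem:useful}, applied to $R_H$, gives a $\beta$ with
\begin{equation*}
|\ip{R_F}{e_\beta}|\ge\Big(\frac{1-2^{-8}}{\sqrt{512}}-2^{-8}\Big)\frac{\|R_F\|}{\sqrt K}\ge\frac{\|R_F\|}{32\sqrt K}.
\end{equation*}
At angles $w_k$ representing $\beta$ we thus have $L_F^{-k}-L_F\ge L_F^{-k}/(2^{10}K)$. On the square of half-side $\epsilon/(2^{13}Km)$ around these angles, $L_F$ changes by at most $\epsilon/(2^{11}K)$. The square has measure $\omega$, and on it
\begin{equation*}
V^{-k}-V\ge\lambda\,\frac{L_F^{-k}-L_F}{L_F^{-k}+\epsilon'}\ge\frac{\lambda}{3\cdot2^{11}K}\ge2D.\qedhere
\end{equation*}
\end{proof}

The update~\eqref{eq:sgd} approximates the Langevin diffusion
\begin{equation}\label{eq:sde}
dw=-\nabla V(w)\,dt+\sqrt2\,dW,\qquad w(0)\text{ uniform}.
\end{equation}
We do not need this diffusion to mix. We use only that its free energy cannot keep decreasing quickly, an idea taken from~\cite{bcesz,lmrrw}. Lemma~\ref{lem:landscape} then reduces the problem to the motion of one neuron in two dimensions.

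\begin{lemma}\label{lem:diffusion}
Let $t_0=3e^D\lambda\log(1+1/\epsilon)/(\omega\delta)$, and let $t$ be uniform on $[0,t_0)$. Then the solution of~\eqref{eq:sde} satisfies $\Pr\{L_F(w(t))>\epsilon\}\le\delta/2$.
\end{lemma}
\begin{proof}
Let $\varrho_t$ be the density of $w(t)$, which is smooth and positive, and let $u=(\varrho_te^V)^{1/2}$. The Fokker--Planck equation and integration by parts give
\begin{equation*}
\frac{d}{dt}\int\varrho_t(\log\varrho_t+V)=-4\int\|\nabla u\|^2e^{-V}.
\end{equation*}
The integral on the left starts at no more than $\max V$ and is always at least $\min V$. Hence
\begin{equation}\label{eq:dissipation}
4\int_0^{t_0}\!\!\int\|\nabla u\|^2e^{-V}\,dt\le\lambda\log(1+1/\epsilon).
\end{equation}

Let $S_k=\{w:L_F>\epsilon,\ V^{-k}-V\le D\}$. By Lemma~\ref{lem:landscape}(a), these sets cover $\{L_F>\epsilon\}$. Fix $t$, $k$ and the angles of the other neurons, and integrate over $w_k$ only. If this slice meets $S_k$, then $L_F^{-k}>\epsilon$. Let $\Omega$ be the set given by Lemma~\ref{lem:landscape}(b).

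Let $\bar u$ be the mean of $u$ on the slice. The Poincar\'e inequality on the two-dimensional torus gives $\int(u-\bar u)^2\le\int\|\nabla_ku\|^2$. Also $\omega\bar u^2\le2\int_\Omega u^2+2\int(u-\bar u)^2$. Together these yield
\begin{equation*}
\int u^2\le\frac3\omega\int\|\nabla_ku\|^2+\frac2\omega\int_\Omega u^2.
\end{equation*}
Multiply by the constant $e^{-V^{-k}}$. This constant is at least $e^{-D}e^{-V}$ on $S_k$, at most $e^{-V}$ everywhere, and at most $e^{-2D}e^{-V}$ on $\Omega$. Since $u^2e^{-V}=\varrho_t$,
\begin{equation*}
\int_{S_k}\varrho_t\le\frac{3e^D}{\omega}\int\|\nabla_ku\|^2e^{-V}+\frac{2e^{-D}}{\omega}\int\varrho_t.
\end{equation*}
Integrating over the other neurons and summing over $k$ gives
\begin{equation*}
\Pr\{L_F(w(t))>\epsilon\}\le\frac{3e^D}{\omega}\int\|\nabla u\|^2e^{-V}+\frac{2ne^{-D}}{\omega}.
\end{equation*}
The last term equals $\delta/4$. By~\eqref{eq:dissipation}, the time average of the other term is at most $\delta/4$.
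\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,\tfrac12)$, and let the width $n$ and sequence length $m$ satisfy~\eqref{eq:sizes}. There are $\lambda,\eta,M,J$, depending only on $K,n,\tau,\sigma,\epsilon,\delta$, such that for every $H\in\Sys(K,\tau)$ the output of~\eqref{eq:sgd} satisfies
\begin{equation*}
\Big\|H-\sum_{k=1}^nc_k\phi_k\Big\|^2\le3\epsilon
\end{equation*}
with probability at least $1-\delta$. The numbers $\lambda$, $1/\eta$, $M$ and $J$, and hence the sample size and running time, are bounded by one fixed polynomial in $n$, $\tau$, $1+\sigma$, $1/\epsilon$ and $1/\delta$.
\end{theorem}
\begin{proof}
Write $\pol$ for a polynomial of this kind, which may change from line to line. Then $K,m,\lambda,t_0\le\pol$. Take $\eta=t_0/J\le1$. Let $d^j=\lambda g_w/(1+\epsilon-\|c^j\|^2)$. Realize $\sqrt\eta\,v^j$ as the increments of a Brownian motion $W$, and for $j\eta\le t\le(j+1)\eta$ put
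\begin{equation*}
\tilde w(t)=w^j-(t-j\eta)d^j+\sqrt2\,\big(W(t)-W(j\eta)\big).
\end{equation*}

For $\|c\|\le1$, each partial derivative of a single-example loss is at most twice the modulus of a product of two centered Gaussians. Their standard deviations are at most $2+\sigma$ and $m$. So, conditionally on the past, the minibatch gradient has mean $\nabla\mathcal L(c^j,w^j)$ and variance at most $\pol/M$. It follows that $\E\|d^j\|^2\le\pol$ and
\begin{equation}\label{eq:move}
\E\|\tilde w(t)-w^j\|^2\le\pol\,\eta.
\end{equation}
By~\eqref{eq:expected}, $c^j-\frac12g_c$ has conditional mean $c^*(w^j)$, which lies in the unit ball. Thus $\E\|c^{j+1}-c^*(w^j)\|^2\le\pol/M$. Since $c^*$ is $\pol$-Lipschitz,
\begin{equation}\label{eq:track}
\E\|c^j-c^*(w^j)\|^2\le\pol\,(\eta+1/M),\qquad j\ge1.
\end{equation}
The map $(c,w)\mapsto\lambda\nabla_w\mathcal L/(1+\epsilon-\|c\|^2)$ is $\pol$-Lipschitz for $\|c\|\le1$, and it equals $\nabla V(w)$ at $c=c^*(w)$. The first step contributes at most $\pol\eta$ to the integral below, so~\eqref{eq:move} and~\eqref{eq:track} give
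\begin{equation*}
\mathcal E:=\E\int_0^{t_0}\|d^{\lfloor t/\eta\rfloor}-\nabla V(\tilde w(t))\|^2dt\le\pol\,(\eta+1/M).
\end{equation*}

We use the following form of Girsanov's theorem~\cite[Prop.~1]{lehec}. For an adapted process $\psi$, the law of $W+\int_0^\cdot\psi\,dt$ has relative entropy at most $\frac12\E\int\|\psi\|^2dt$ with respect to Wiener measure. The process $\tilde w$ solves~\eqref{eq:sde} with $W$ replaced by such a process, where $\psi=(\nabla V(\tilde w)-d^{\lfloor t/\eta\rfloor})/\sqrt2$. Since $\nabla V$ is Lipschitz, the solution is a function of the initial point and the driving path. Conditioning on $w^0$ and applying Pinsker's inequality, the path laws of $\tilde w$ and of~\eqref{eq:sde} differ in total variation by at most $\sqrt{\mathcal E/8}$.

Let $t$ be uniform on $[0,t_0)$ and $j=\lfloor t/\eta\rfloor$, so that $j$ is uniform on $\{0,\dots,J-1\}$. Choose $J$ and $M$ polynomially large. Then Lemma~\ref{lem:diffusion} gives $L_F(\tilde w(t))\le\epsilon$ except with probability $3\delta/4$. By~\eqref{eq:move}, \eqref{eq:track} and Markov's inequality, except with further probability $\delta/4$ we have $j\ge1$, $L_F(w^j)\le2\epsilon$ and $\|c^j-c^*(w^j)\|\le\sqrt\epsilon/4$. On this event
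\begin{equation*}
\Big\|H-\sum_kc^j_k\phi_k\Big\|\le\sqrt\nu+\sqrt{2\epsilon}+\frac{\sqrt\epsilon}{4}\le\sqrt{3\epsilon}.\qedhere
\end{equation*}
\end{proof}

\section{Fundamental Limits of Noiseless Training}
\label{sec:limits}
We now remove the noise and give the learner exact gradients and the least-squares readout. With $L=L_H$, GD on the poles is
\begin{equation}\label{eq:gd}
\beta^{j+1}=\beta^j-\eta\nabla L(\beta^j).
\end{equation}
We first show that non-convexity does not prevent convergence. As in~\cite{morgan}, let $H=\sum_{i=1}^Ka_i/(1-\alpha_iz)$ with distinct $\alpha_i\in\D$ and complex gains $a_i$; no normalization is needed for the next two results. The count of zeros in the following proof is classical~\cite{ss,bo}. The additional work is to exclude critical points on the unit circle and degenerate collisions of poles.

\begin{lemma}\label{lem:saddle}
Fix $\alpha_1,\dots,\alpha_K$ and $n\ge K$. For almost every $a\in\C^K$, each critical point of $L$ in $\bar\D^n$ with $L>0$ lies in $\D^n$, and the Hessian there has a negative eigenvalue.
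\end{lemma}
\begin{proof}
Assume that all $a_i\ne0$. The function $1/(1-\alpha z)$ is an eigenvector of $X_\beta$ with eigenvalue $(\alpha-\beta)/(1-\bar\beta\alpha)$. By~\eqref{eq:loss},
\begin{equation}\label{eq:explicit}
L=\sum_{i,l}\frac{r_i\bar r_l}{1-\alpha_i\bar\alpha_l},\qquad r_i=a_i\prod_{k=1}^n\frac{\alpha_i-\beta_k}{1-\bar\beta_k\alpha_i}.
\end{equation}
So $L$ is real analytic near $\bar\D^n$. Consider a critical point with $L>0$. Let $I$ be the set of $i$ for which $\alpha_i$ equals some $\beta_k$, and let $K'=K-|I|\ge1$. Define
\begin{equation*}
P(\zeta)=\sum_{i\notin I}\frac{r_i}{\zeta-\alpha_i},\qquad Q(\zeta)=\sum_{l\notin I}\frac{\bar r_l}{1-\zeta\bar\alpha_l}.
\end{equation*}
We use the identity
\begin{equation}\label{eq:factor}
\frac1{\zeta-\alpha_i}+\frac{\bar\alpha_l}{1-\zeta\bar\alpha_l}=\frac{1-\alpha_i\bar\alpha_l}{(\zeta-\alpha_i)(1-\zeta\bar\alpha_l)}.
\end{equation}
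It shows that the Wirtinger derivative of~\eqref{eq:explicit} is
\begin{equation*}
\partial L/\partial\beta_k=P(\beta_k)Q(\beta_k),
\end{equation*}
with one exception. If $\beta_k$ is the only pole at $\alpha_i$, the derivative is $(P(\alpha_i)-\kappa_ia_i)Q(\alpha_i)$, where $\kappa_i\ne0$ depends on the poles but not on $a$.

Write $P=N/\prod_{i\notin I}(\zeta-\alpha_i)$. The map $(r_i)_{i\notin I}\mapsto N$ is a linear isomorphism onto the polynomials of degree less than $K'$. Regard $N\ne0$ as having $K'-1$ roots on the Riemann sphere. Reflect those outside $\bar\D$ by $\zeta\mapsto1/\bar\zeta$, and call the resulting $K'-1$ points the \emph{folded roots}. Since $Q(\zeta)=\zeta^{-1}\overline{P(1/\bar\zeta)}$, away from $\{\alpha_i\}_{i\notin I}$ the zeros of $PQ$ in $\bar\D$ are the folded roots. Inside $\D$ the multiplicities agree as well.

Every $\beta_k$ is therefore a folded root or one of the $\alpha_i$ with $i\in I$. Given $I$ and $N$, this leaves finitely many choices of $\beta$, and each choice determines $(a_i)_{i\notin I}$ through~\eqref{eq:explicit}. So $a$ is a finitely valued semialgebraic function of $(N,(a_i)_{i\in I})$, which ranges over a space of real dimension $2K$. Each of the following conditions confines these variables to a set of smaller dimension:
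\begin{enumerate}
\item $N$ has a root on the unit circle;
\item two folded roots coincide;
\item $I$ is nonempty.
\end{enumerate}
For the third, take $i\in I$. Criticality forces either that $\alpha_i$ is a folded root or that $a_i=P(\alpha_i)/\kappa_i$. Semialgebraic maps do not increase dimension, so for almost every $a$ none of the three conditions occurs.

For such $a$, all $n\ge K$ poles lie at simple zeros of $PQ$ in $\D$. There are at most $K-1$ such zeros, so two poles share a zero $\zeta$. Move them to $\zeta+t$ and $\zeta-t$, where $t\in\C$. This multiplies $r_i$ by
\begin{equation*}
1-\frac{t^2}{(\alpha_i-\zeta)^2}+\frac{\bar t^2\alpha_i^2}{(1-\bar\zeta\alpha_i)^2}+O(|t|^4).
\end{equation*}
By the derivative of~\eqref{eq:factor}, $L$ changes by $2\operatorname{Re}\big((PQ)'(\zeta)\,t^2\big)+O(|t|^4)$. Since $(PQ)'(\zeta)\ne0$, a suitable phase of $t$ gives negative curvature.
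\end{proof}

\begin{theorem}\label{thm:converge}
Fix distinct $\alpha_1,\dots,\alpha_K\in\D$ and $n\ge K$. For almost every $a\in\C^K$ there is an $\eta_0>0$ with the following property. For each $0<\eta<\eta_0$ and almost every $\beta^0\in\D^n$, the iterates~\eqref{eq:gd} stay in $\D^n$ and converge to a point with $L=0$. In particular, every $\alpha_i$ is the limit of a pole of the network.
\end{theorem}
\begin{proof}
By~\eqref{eq:one} and~\eqref{eq:loo}, $L=L^{-k}-(1-|\beta_k|^2)\psi_k$, where $\psi_k\ge0$ is smooth on $\bar\D^n$. A GD step sends $\beta_k$ to
\begin{equation*}
(1-2\eta\psi_k)\beta_k+\eta(1-|\beta_k|^2)\nabla_k\psi_k.
\end{equation*}
This lies in $\D$ if $2\eta\psi_k\le1$ and $2\eta|\nabla_k\psi_k|<1$. Choose $\eta_0$ so that these conditions and $\eta\|\nabla^2L\|<1$ hold on $\bar\D^n$.

Each step then lowers $L$ by at least $\eta\|\nabla L\|^2/2$. Bounded GD iterates with this property converge to a single critical point when the loss is analytic~\cite{ama}. Moreover, if the GD map preserves an open convex set on which $\eta\sup\|\nabla^2L\|<1$, then only a null set of initial points converges to critical points in that set with a negative Hessian eigenvalue~\cite{pp}. By Lemma~\ref{lem:saddle}, the limit has $L=0$ for almost every $\beta^0$. There, all $r_i$ in~\eqref{eq:explicit} vanish.
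\end{proof}

The obstacle for GD is the time it takes. A narrow-band target can be almost invisible to all of the initial poles. For $|\xi|=1$, let
\begin{equation*}
H_\xi(z)=\frac{\kappa}{(1-(1-\Delta)\xi z)^K},\qquad\Delta=\frac{2K}{\tau},
\end{equation*}
where $\kappa>0$ makes $\|H_\xi\|=1$. Let $r=1/(600n)$. Given $\beta^0\in\bar\D^n$, put $d_k=|\xi-\beta_k^0|$, and call $\xi$ \emph{unseen} if
\begin{equation*}
\min_kd_k\ge4r\quad\text{and}\quad\sum_k\frac{1-|\beta^0_k|^2+2r}{d_k^2}\le\frac1r.
\end{equation*}

\begin{lemma}\label{lem:unseen}
There is an absolute constant $C_0$ such that the following hold when $\tau\ge C_0nK$, with $\Gamma_0=(C_0nK/\tau)^{2K-1}$.

(a) $H_\xi\in\Sys(K,\tau)$, and a uniformly random $\xi$ is unseen with probability at least $0.99$.

(b) If $\xi$ is unseen and $\beta\in\bar\D^n$ satisfies $\max_k|\beta_k-\beta^0_k|\le r$, then the loss for $H_\xi$ has $L\ge1-\Gamma_0$ and $\max_k|\nabla_kL|\le n^2\Gamma_0$.
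\end{lemma}
\begin{proof}
For large $C_0$ we have $\Delta\le r/2$. Put $\alpha=(1-\Delta)\xi$.

(a) On the unit circle, $|1-(1+\Delta/2)\alpha z|\ge|1-\alpha z|/2$. So the tail energy in~\eqref{eq:memory} is at most $4^K(1+\Delta/2)^{-2m}\le4^Ke^{-m\Delta/2}$. It is also at most $1$, so it is at most its own $K$th root. This gives~\eqref{eq:memory}.

For uniform $\xi$ and any $s>0$ we have $\Pr\{d_k\le s\}\le s$. Hence $\E[2r\,d_k^{-2};\,d_k\ge4r]\le1$. The Poisson kernel gives $\E[(1-|\beta_k^0|^2)/d_k^2]\le1$. By a union bound and Markov's inequality, $\xi$ fails to be unseen with probability at most $4nr+2nr=0.01$.

(b) By continuity we may assume $\beta\in\D^n$. Let $\mathcal D=\{z:|z-\bar\xi|\le r\}$. On $\mathcal D$ we have $|1-\beta_kz|\ge d_k/2\ge2r$, and therefore
\begin{equation*}
\sum_k|e_{\beta_k}(z)|^2=\sum_k\frac{1-|\beta_k|^2}{|1-\beta_kz|^2}\le\frac4r.
\end{equation*}
Also $|b_\beta|^2=1+(|z|^2-1)|e_\beta|^2$, and $|z|^2-1\le3r$ on $\mathcal D$. So the product of any subset of the $b_{\beta_k}$ has modulus at most $e^6$ on $\mathcal D$.

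For $f\in\mathcal H^2$, expanding $H_\xi$ in a power series gives
\begin{equation*}
\ip{f}{H_\xi}=\frac{\kappa}{(K-1)!}\,\big(z^{K-1}f\big)^{(K-1)}(\bar\alpha).
\end{equation*}
Since $|1-\alpha z|\le2\Delta$ on an arc of normalized length $\Delta/\pi$, we have $\kappa^2\le\pi4^K\Delta^{2K-1}$. If $f$ is analytic on $\mathcal D$, Cauchy's estimate on the circle of radius $r/2$ about $\bar\alpha$ now yields
\begin{equation}\label{eq:cauchy}
|\ip{f}{H_\xi}|^2\le r\,\Gamma_1\sup_{\mathcal D}|f|^2,\qquad\Gamma_1=\Big(\frac{13\Delta}{r}\Big)^{2K-1}.
\end{equation}
A unit vector $f$ in the span of the $\phi_k$ satisfies $|f|^2\le\sum_k|\phi_k|^2\le4e^{12}/r$ on $\mathcal D$. Thus $1-L\le4e^{12}\Gamma_1$.

By~\eqref{eq:loo}, $L=L^{-k}-(1-|\beta_k|^2)|\ip{f_k}{H_\xi}|^2$ with $f_k=B_{-k}/(1-\beta_kz)$. On $\mathcal D$ we have $|f_k|\le e^6/r$ and $|\partial f_k/\partial\beta_k|\le e^6/r^2$. Applying~\eqref{eq:cauchy} to both functions gives $|\nabla_kL|\le4e^{12}\Gamma_1/r^2$. Since $2K-1\ge1$, the numerical factors can be absorbed into $C_0$.
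\end{proof}

Say that a training rule on $\bar\D^n$ has \emph{rate $\eta$} if
\begin{equation*}
\max_k|\beta_k^{j+1}-\beta_k^j|\le\eta\max_{i\le j}\max_k|\nabla_kL(\beta^i)|
\end{equation*}
for all $j$. This covers GD with steps at most $\eta$, with or without projection. It covers momentum with parameter $\rho$, where $\eta$ is the step size divided by $1-\rho$. It covers Adam, where $\eta$ is a constant times the step size divided by the stabilizing constant in the denominator. It also covers the angle update in~\eqref{eq:sgd} run with $v^j=0$, the optimal readout and exact gradients of $L$, because $w_k\mapsto\beta_k$ is $1$-Lipschitz.

\begin{theorem}\label{thm:plateau}
There is an absolute constant $C$ with the following property. Let $\tau\ge CnK$ and $\Gamma=(CnK/\tau)^{2K-1}$. For every distribution of the $n$ initial poles there is an $H\in\Sys(K,\tau)$ for which, with probability at least $0.99$, both of the following hold.

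(a) Every rule of rate $\eta$ has $L(\beta^j)\ge1-\Gamma$ for all $j\le1/(\eta n^3\Gamma)$.

(b) Joint gradient flow on the gains and poles of the diagonal RNN $\sum_kg_k/(1-\beta_kz)$, started at $g=0$, has squared error at least $1-\Gamma$ at all times $t\le1/(n^2\Gamma)$ at which it is defined.
\end{theorem}
\begin{proof}
Take $C=2\cdot600^2\,C_0$, so that $\Gamma_0\le\Gamma/(2\cdot600^2)$. By Lemma~\ref{lem:unseen}(a) and Fubini's theorem, some $\xi$ is unseen with probability at least $0.99$ over the initialization. Take $H=H_\xi$ and work on that event.

(a) While all poles are within $r$ of their initial positions, each step moves a pole by at most $\eta n^2\Gamma_0$. For $j\le1/(\eta n^3\Gamma)$ we have $j\eta n^2\Gamma_0\le r$. By induction the poles stay within $r$, and Lemma~\ref{lem:unseen}(b) applies.

(b) The error starts at $1$. Until some pole has moved by $r$, it is at least $L(\beta)\ge1-\Gamma_0$. Along a gradient flow, the squared displacement at time $t$ is at most $t$ times the decrease of the objective, by Cauchy--Schwarz. Here this is at most $t\Gamma_0<r^2$.
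\end{proof}

Lemma~\ref{lem:fixed} and Theorems~\ref{thm:main} and~\ref{thm:plateau} separate the three ways of choosing poles at one and the same width.

\begin{corollary}
Let $\epsilon=\delta=0.01$ and $\tau=K^4$, and let $n=\Theta(K^2)$ be the least width allowed by~\eqref{eq:sizes}. As $K\to\infty$, the following hold on $\Sys(K,\tau)$.
\begin{enumerate}
\item Any distribution of frozen poles has expected error $1-o(1)$ on some target.
\item For any initial distribution there is a target on which, with probability at least $0.99$, every rule of rate $\mathrm{poly}(K)$ has error $1-o(1)$ for $K^{\Omega(K)}$ steps.
\item On every target, noisy BPTT reaches error $0.03$ in time $\mathrm{poly}(K)$ with probability at least $0.99$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $n/\tau=O(K^{-2})$ and $nK/\tau=O(1/K)$. Apply the three results.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
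Gradient training with noise learns every stable scalar linear system in polynomial time, with a number of neurons that does not depend on the memory. No fixed reservoir achieves this width. Without noise, non-convexity does not trap GD on generic targets, but plateaus can last exponentially long. In the worst case, this supports the preference of~\cite{morgan} for fixed poles over noiseless training.

Our results assume white input, and the rule~\eqref{eq:sgd} uses the orthonormal realization and a known signal power. Its advantage over an ESN is the size of the network: the training time is a polynomial of high degree, the constants are not optimized, and we report no experiments. It remains open whether polynomial time is possible at width $O(K)$, or with colored input.

\end{document}
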